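# Why Control the Whole Distribution Function? A Short Proof of the Global and Localized Conformal Calibration Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Adapt the Score or Localize the Calibration?* bounds conditional-coverage and length errors in two theorems: one for global calibration of a learned score, and one for randomly localized conformal prediction (RLCP). Its proofs control an empirical distribution function uniformly, using the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the first case and symmetrization with the inequalities of Bernstein, Doob and Bousquet in the second. We prove both theorems by one elementary argument that cites no concentration result. It checks a weighted sum at two deterministic thresholds, and convexity reduces each check to a calculation for one Bernoulli variable. The global theorem is recovered with its exact constants. In the RLCP theorem, the fluctuation constant falls from 23 to 1.1.

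## 1 Introduction

A conformal prediction set has the right coverage on average over covariates, but may be inaccurate at a given covariate. Two remedies are to learn a better score before calibrating globally, and to calibrate a fixed score on nearby observations, as RLCP does (Hore and Barber, 2025). The paper cited here as [AL] gives a high-probability guarantee for each, in its Theorems 2 and 4. Its comparison of the two remedies needs both, so we treat the pair as its main result.

This note does three things. **1** It obtains both theorems as special cases of one statement about weighted calibration (Theorem 1). **2** It proves that statement from Markov's inequality and one-variable calculus. The whole argument, one lemma and three short steps, is in Section A. **3** It recovers the complete versions stated in the appendices of [AL], with no added assumption and no larger constant (Section B).

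**Related work.** Bounding a sample quantile through two fixed thresholds is classical (Serfling, 1980, Section 2.3.2). Vovk (2012) and Duchi (2025) use fixed thresholds for split conformal prediction. The closest argument is that of Pournaderi (2026), who clears the denominator of a weighted quantile and applies Hoeffding's or Bernstein's inequality to the resulting sum. We use the same reduction and claim no credit for it. Our addition is Lemma 4, which handles unit weights, small weights and the test point's mass in one calculation. Its chord inequality and Bernoulli estimate are the devices of Hoeffding (1963). Applying the chord to the weight amounts to a comparison with rejection sampling, which Park et al. (2022) use to construct prediction sets.

A common weighted formulation of the two routes appears in Min et al. (2026), with coverage averaged over calibration. Conrad et al. (2026) prove high-probability RLCP bounds for fixed and learned scores through concentration of the weighted empirical distribution function. Our passage from thresholds to sets is the inclusion argument of [AL]; Laplante (2026) gives related inclusions. Section 4 compares the proofs.

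**Data and scores.** Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. The calibration pairs $(X_i,Y_i)$, $i\le m$, are i.i.d. copies of $(X,Y)\in\mathcal X\times\mathbb R$. We fix a version of $P_{Y|X=x}$ and a measurable set $\mathcal X_0$ with $P_X(\mathcal X_0)=1$. For a measurable score $S:\mathcal X\times\mathbb R\to\mathbb R$, write

$$\mathcal C_S(x,t)=\{y:S(x,y)\le t\},\qquad F(t\mid x)=P_{Y|X=x}\big(\mathcal C_S(x,t)\big),\qquad q(x)=\inf\{t:F(t\mid x)\ge\tau\}.$$

The conditional coverage of a set-valued map $C$ is $\mathrm{Cov}_C(x)=P_{Y|X=x}(C(x))$, and $|C(x)|$ is its Lebesgue measure.

Calibration uses a second score $\widehat S$, possibly equal to $S$. We condition on the independent data used to train it, so both scores are deterministic. Put $\widehat S_i=\widehat S(X_i,Y_i)$ and

$$\Delta(x)=\sup_y|\widehat S(x,y)-S(x,y)|\in[0,\infty].$$

As in [AL], $\Delta$ is taken to be measurable. All labelled assumptions below are those of [AL].

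**A1.** *For some $0<\sigma_{\rm low}\le\sigma_{\rm up}<\infty$ and $r_-,r_+>0$, and all $x\in\mathcal X_0$:*

*(a) $F(\cdot\mid x)$ is $\sigma_{\rm up}$-Lipschitz;*

*(b) $|F(q(x)+v\mid x)-F(q(x)\mid x)|\ge\sigma_{\rm low}|v|$ for $-r_-\le v\le r_+$.*

By continuity, $F(q(x)\mid x)=\tau$ on $\mathcal X_0$. Every length conclusion below, and only those, also assumes:

**A2.** *For all $x\in\mathcal X_0$, the length $|\mathcal C_S(x,t)|$ is a finite, $L_{\rm len}$-Lipschitz function of $t$.*

## 2 Weighted Calibration of a Learned Score

Let $w:\mathcal X\to[0,1]$ be measurable with $z=\mathbb E\,w(X)>0$, and put $\Lambda(du)=w(u)P_X(du)/z$. The weighted conformal threshold (Tibshirani et al., 2019) is

$$\widehat Q(x)=\inf\Big\{t\in\mathbb R:\ \sum_{i=1}^m w(X_i)\mathbb 1_{\{\widehat S_i\le t\}}\ge\tau\Big(w(x)+\sum_{i=1}^m w(X_i)\Big)\Big\}.\tag{1}$$

It is $+\infty$ if no $t$ qualifies or if all $m+1$ weights vanish. The prediction set is $\widehat{\mathcal C}(x)=\mathcal C_{\widehat S}(x,\widehat Q(x))$.

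We measure the effective calibration size by

$$m_z=-\frac m2\log\big(1-z+ze^{-2}\big).\tag{2}$$

Since $-\log(1-u)\ge u$ and $e^2>7$, it satisfies

$$m_1=m,\qquad m_z\ge\tfrac37\,mz.\tag{3}$$

Finally, fix a measurable $\mathcal N\subseteq\mathcal X_0$ with $\Lambda(\mathcal N)=1$. Put $q_-=\inf_{\mathcal N}q$, $q_+=\sup_{\mathcal N}q$ and $\omega=q_+-q_-$, allowing infinite values.

**Theorem 1 (Weighted calibration).** *Assume A1 and fix $\delta\in(0,1)$. Take $\varepsilon\ge\sqrt{\log(2/\delta)/(2m_z)}$ and $s\ge\tau/m_z$, and suppose that*

$$\rho_-:=\frac{\sigma_{\rm up}\|\Delta\|_{L^1(\Lambda)}+\varepsilon}{\sigma_{\rm low}}\le r_-,\qquad \rho_+:=\rho_-+\frac{s}{\sigma_{\rm low}}\le r_+.\tag{4}$$

*On a calibration event of probability at least $1-\delta$, the following hold for all $x\in\mathcal N$, with $R(x)=\Delta(x)+\omega+\rho_+$.*

*(i) (Threshold) $\widehat Q(x)$ is finite and $q_--\rho_-\le\widehat Q(x)\le q_++\rho_+$.*

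*(ii) (Coverage) $|\mathrm{Cov}_{\widehat{\mathcal C}}(x)-\tau|\le\sigma_{\rm up}R(x)$.*

*(iii) (Length) $\big||\widehat{\mathcal C}(x)|-|\mathcal C_S(x,q(x))|\big|\le L_{\rm len}R(x)$.*

The two endpoints in (i) are deterministic, and the proof in Section A needs probability estimates only at those two points. Uniformity in $x$ is automatic, because $x$ enters (1) only through the number $w(x)\in[0,1]$.

## 3 Global Calibration and RLCP

Write $\mathrm{Err}(x)$ for either the coverage error in (ii) or the length error in (iii).

**Global calibration.** Take $w\equiv1$. Then (1) is the usual split-conformal threshold $\widehat Q_m$: the calibration score of rank $\lceil(m+1)\tau\rceil$, or $+\infty$ if that rank exceeds $m$. Put

$$\eta_m(\delta)=\sqrt{\frac{\log(2/\delta)}{2m}},\qquad s_m=\frac{\lceil(m+1)\tau\rceil}{m}-\tau\in\Big[\frac\tau m,\frac2m\Big).$$

**A3.** *A single $q^\star\in\mathbb R$ satisfies $F(q^\star\mid x)=\tau$ for all $x\in\mathcal X_0$.*

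**Corollary 2 (Theorem 2 of [AL]).** *Assume A1 and A3, fix $\delta\in(0,1)$, and suppose that*

$$\sigma_{\rm up}\|\Delta\|_{L^1(P_X)}+\eta_m(\delta)+s_m\le\sigma_{\rm low}(r_-\wedge r_+).$$

*With probability at least $1-\delta$, for all $x\in\mathcal X_0$,*

$$\mathrm{Err}(x)\lesssim\sigma_{\rm up}\big(\Delta(x)+\|\Delta\|_{L^1(P_X)}\big)+\sqrt{\frac{\log(2/\delta)}m}+\frac1m.\tag{5}$$

*The implied constant is $2\sigma_{\rm up}/\sigma_{\rm low}$ for coverage and $2L_{\rm len}/\sigma_{\rm low}$ for length.*

**Localized calibration.** Let $\mathcal X\subseteq\mathbb R^d$, and fix a bandwidth $h>0$ and a centre $\tilde x\in\mathbb R^d$. RLCP draws its centre independently of the calibration sample, so fixing it is the same as conditioning on it. The RLCP threshold is (1) with

$$\widehat S=S,\qquad w(u)=\mathcal K\big((u-\tilde x)/h\big)/\|\mathcal K\|_\infty.$$

Take $\mathcal N=B(\tilde x,h)\cap\mathcal X_0$, where $B$ denotes a closed ball. Then $\omega$ is the oscillation of $q$ on this neighbourhood, written $\omega_S(\tilde x,h)$ in [AL].

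**K1.** *$\mathcal K$ is a bounded symmetric probability density that vanishes outside $B(0,1)$ and is at least $\kappa>0$ on $B(0,\eta)$, for some $\eta\in(0,1]$.*

**P1.** *$P_X$ has a density bounded below by $p_{\min}>0$ on $\mathcal X$, and $\mathcal X$ fills at least a fraction $c_{\rm reg}>0$ of the volume of $B(\tilde x,\eta h)$.*

Put $c_K=\kappa c_{\rm reg}|B(0,\eta)|/\|\mathcal K\|_\infty$ and $g=\sigma_{\rm low}(r_-\wedge r_+)$.

**Corollary 3 (Theorem 4 of [AL]).** *Assume K1, P1 and A1, fix $\delta\in(0,1)$, and suppose that*

$$mp_{\min}h^d\ge\frac{4}{c_Kg^2}\log(4/\delta).\tag{6}$$

*With probability at least $1-\delta$, for all $x\in B(\tilde x,h)\cap\mathcal X_0$, the threshold is finite and*

$$\mathrm{Err}(x)\lesssim\sigma_{\rm up}\,\omega+\sqrt{\frac{\log(4/\delta)}{mp_{\min}h^d}}.\tag{7}$$

*The implied constant is $\max\{1,2/\sqrt{c_K}\}$ times $\sigma_{\rm up}/\sigma_{\rm low}$ for coverage, and the same factor times $L_{\rm len}/\sigma_{\rm low}$ for length.*

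In [AL], the constant in (6) is $c_K^{-1}\max\{64,4/\alpha,2304/g^2\}$, which is at least 576 times as large. Section B gives the complete versions of both corollaries.

## 4 Comparison with Existing Proofs

The only earlier proofs of these two theorems that we know are those of [AL].

| | Global proof in [AL] | RLCP proof in [AL] | This proof, for both |
|---|---|---|---|
| Quantity controlled | Empirical CDF at every threshold | Total weight, and weighted process at every threshold | One sum at two thresholds |
| Probability tools cited | DKW with Massart's constant | Bernstein, symmetrization, Doob, Bousquet | Markov |
| Auxiliary statements | Lemmas 9–11 | Lemmas 14–16, Proposition 17 | Lemma 4 |

One could also shorten [AL] by extending the argument of Pournaderi (2026), but neither of the two basic bounds in Theorem 1 of that paper serves both cases. In our notation, the Hoeffding bound has exponent $2mz^2\varepsilon^2$, whereas RLCP needs order $mz\varepsilon^2$. The Bernstein bound has exponent $mz\varepsilon^2/(2\alpha\tau+8\varepsilon/3)$, which at $z=1$ and $\alpha=1/2$ is below the $2m\varepsilon^2$ needed for the global theorem. The over-coverage bound there also omits the test weight.

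That route would therefore use two concentration inequalities, a second-moment estimate and a test-weight correction. Lemma 4 replaces them with one chain of inequalities. By (3), its exponent $2m_z\varepsilon^2$ has the required constant at $z=1$ and the required order as $z\to0$.

## 5 Conclusion

Both calibration theorems follow from locating where one monotone step function crosses a level. Two evaluations locate the crossing, and the same exponential-moment calculation controls them for global and local weights.

**Limitations.** The argument works at a fixed level $\alpha$, as both theorems are stated. It bypasses the uniform band of Proposition 17 in [AL] and does not reprove that band. For small $\alpha$, variance-sensitive bounds such as those of Duchi (2025) and Pournaderi (2026) can give smaller fluctuation terms.

## References

[AL] Anonymous. Adapt the score or localize the calibration? A finite-sample comparison for conditional conformal prediction. Under review, ICLR 2027.

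A. Conrad, R. Isaev, D. Belomestny, E. Moulines, and S. Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

R. Hore and R. F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. *Journal of the Royal Statistical Society Series B*, 87(2):549–578, 2025.

F. Laplante. A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852, 2026.

Y. Min, L. Peng, and C. Zou. A unified theory of conditional coverage in weighted conformal prediction. arXiv:2605.11602, version of December 2026.

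S. Park, E. Dobriban, I. Lee, and O. Bastani. PAC prediction sets under covariate shift. In *International Conference on Learning Representations*, 2022.

M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.

R. J. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

V. Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, pages 475–490, 2012.

## A Proof of Theorem 1

The following lemma is the only probability estimate we need. It allows the weight and the indicator to be dependent.

**Lemma 4.** *Let $(W_i,B_i)$, $i\le m$, be i.i.d. copies of $(W,B)\in[0,1]\times\{0,1\}$, with $\mathbb EW=z>0$. If $c,s\ge0$, $\varepsilon>0$ and $\theta:=\mathbb E[WB]/z\ge c+\varepsilon+s$, then*

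$$\mathbb P\Big(\sum_{i=1}^mW_i(B_i-c)\le m_zs\Big)\le e^{-2m_z\varepsilon^2}.$$

*Proof.* The function $\varphi(\lambda)=\log(1-\theta+\theta e^{-\lambda})$ has $\varphi(0)=0$, $\varphi'(0)=-\theta$ and $\varphi''=-\varphi'(1+\varphi')\le1/4$. At $\lambda=4\varepsilon$, Taylor's formula therefore gives

$$\lambda c+\varphi(\lambda)\le-\lambda(\varepsilon+s)+\lambda^2/8=-2a,\qquad a:=\varepsilon^2+2\varepsilon s\le(\varepsilon+s)^2\le\theta^2\le1.$$

Convexity gives the chord inequality $e^{Wy}\le1-W+We^y$. Using this first, and concavity of $u\mapsto u^a$ last,

$$\mathbb E\,e^{\lambda W(c-B)}\le1-z+ze^{\lambda c+\varphi(\lambda)}\le1-z+ze^{-2a}\le(1-z+ze^{-2})^a=e^{-2am_z/m}.$$

By independence and Markov's inequality, the probability in question is at most $e^{\lambda m_zs-2am_z}=e^{-2m_z\varepsilon^2}$. □

*Proof of Theorem 1.* Put $t_-=q_--\rho_-$ and $t_+=q_++\rho_+$. For $t\in[-\infty,\infty]$, define

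$$G(t)=\frac1z\,\mathbb E\big[w(X)\mathbb 1_{\{\widehat S(X,Y)\le t\}}\big],\qquad \Psi(t)=\sum_{i=1}^mw(X_i)\big(\mathbb 1_{\{\widehat S_i\le t\}}-\tau\big).$$

*Population values.* When $\Delta(u)<\infty$, its definition gives

$$\mathcal C_S(u,t-\Delta(u))\subseteq\mathcal C_{\widehat S}(u,t)\subseteq\mathcal C_S(u,t+\Delta(u)).\tag{8}$$

Let $u\in\mathcal N$. By (8) and A1(a), $\mathbb P(\widehat S(u,Y)\le t\mid X=u)$ is within $\sigma_{\rm up}\Delta(u)$ of $F(t\mid u)$. This also holds trivially if $t$ or $\Delta(u)$ is infinite. Since $t_-\le q(u)-\rho_-$ and $t_+\ge q(u)+\rho_+$, monotonicity, A1(b) and (4) give

$$F(t_-\mid u)\le\tau-\sigma_{\rm low}\rho_-,\qquad F(t_+\mid u)\ge\tau+\sigma_{\rm low}\rho_+.$$

Integrating against $\Lambda$ and inserting the values of $\rho_\pm$, we obtain

$$G(t_-)\le\tau-\varepsilon,\qquad G(t_+)\ge\tau+\varepsilon+s.\tag{9}$$

*(i) Threshold.* By (9), Lemma 4 applies twice with $W_i=w(X_i)$.

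- Take $B_i=\mathbb 1_{\{\widehat S_i\le t_+\}}$ and $c=\tau$. The sum is $\Psi(t_+)$ and $m_zs\ge\tau$, so $\mathbb P(\Psi(t_+)\le\tau)\le\delta/2$.
- Take $B_i=\mathbb 1_{\{\widehat S_i>t_-\}}$ and $c=1-\tau$, with $0$ in place of $s$. The sum is $-\Psi(t_-)$, so $\mathbb P(\Psi(t_-)\ge0)\le\delta/2$.

Hence the event

$$\mathcal E=\{\Psi(t_-)<0,\ \Psi(t_+)>\tau\}$$

has probability at least $1-\delta$. On $\mathcal E$ some calibration weight is positive, so (1) reads $\widehat Q(x)=\inf\{t:\Psi(t)\ge\tau w(x)\}$. Moreover, $\Psi(t_-)<\tau w(x)<\Psi(t_+)$ for every $x$. The step function $\Psi$ is nondecreasing and jumps only at calibration scores. Thus $\widehat Q(x)$ is one of those scores and lies in $(t_-,t_+]$. In particular it is finite, even if $t_-$ or $t_+$ is not.

*(ii)–(iii) Coverage and length.* Work on $\mathcal E$ and let $x\in\mathcal N$. We may assume $R(x)<\infty$. Part (i) gives $|\widehat Q(x)-q(x)|\le\omega+\rho_+$, so (8) yields

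$$\mathcal C_S(x,q(x)-R(x))\subseteq\widehat{\mathcal C}(x)\subseteq\mathcal C_S(x,q(x)+R(x)).$$

Taking $P_{Y|X=x}$-measures and using A1(a) proves (ii). Taking Lebesgue measures and using A2 proves (iii). □

## B Complete statements and proofs for Section 3

### B.1 Global calibration

**Corollary 2 (complete version).** *Assume A1 and A3, fix $\delta\in(0,1)$, and suppose that*

$$\rho_-=\frac{\sigma_{\rm up}\|\Delta\|_{L^1(P_X)}+\eta_m(\delta)}{\sigma_{\rm low}}\le r_-,\qquad\rho_+=\rho_-+\frac{s_m}{\sigma_{\rm low}}\le r_+.$$

*On a calibration event of probability at least $1-\delta$, we have $-\rho_-\le\widehat Q_m-q^\star\le\rho_+$. On the same event, for all $x\in\mathcal X_0$, the coverage error is at most $\sigma_{\rm up}(\Delta(x)+\rho_+)$ and the length error is at most $L_{\rm len}(\Delta(x)+\rho_+)$.*

*Proof of both versions.* By A1(b) and monotonicity, $q(x)$ is the only solution of $F(t\mid x)=\tau$, so $q\equiv q^\star$ on $\mathcal X_0$. Apply Theorem 1 with $w\equiv1$, $\mathcal N=\mathcal X_0$, $\varepsilon=\eta_m(\delta)$ and $s=s_m$. Here $m_z=m$ and $\omega=0$, which gives the complete version.

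The hypothesis in Section 3 implies both conditions on $\rho_\pm$. Since $\sigma_{\rm low}\le\sigma_{\rm up}$ and $s_m<2/m$, the quantity $\Delta(x)+\rho_+$ is at most $2/\sigma_{\rm low}$ times the right side of (5). □

### B.2 Localized calibration

Put $M=mz$, the local sample size written $m_{\tilde x,h}$ in [AL], and $L=\log(4/\delta)>1$.

**Corollary 3 (complete version).** *Assume K1, A1 and $M>0$, and fix $\delta\in(0,1)$. Let*

$$\varepsilon\ge1.1\sqrt{\frac{\log(2/\delta)}M},\qquad s\ge\frac7{3M},\qquad\varepsilon+s\le g,$$

*and put $R=\omega+(\varepsilon+s)/\sigma_{\rm low}$. With probability at least $1-\delta$, for all $x\in B(\tilde x,h)\cap\mathcal X_0$, the threshold is finite, $|\widehat Q(x)-q(x)|\le R$, the coverage error is at most $\sigma_{\rm up}R$, and the length error is at most $L_{\rm len}R$.*

The bounds in the complete Theorem 4 of [AL] are the case $\varepsilon=23\sqrt{L/M}$, $s=4/M$. Its further hypothesis $M\ge64L\vee4/\alpha$ is not used here.

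*Proof of both versions.* K1 gives $\Lambda(\mathcal N)=1$. By (3) and $7/6<1.1^2$, the pair $(\varepsilon,s)$ is allowed in Theorem 1. That theorem, with $\Delta=0$, gives the complete version.

Under P1, integrating $w$ over $\mathcal X\cap B(\tilde x,\eta h)$ gives $M\ge c_Kmp_{\min}h^d$. Also $g\le\tau\wedge\alpha\le1/2$ by A1(b), so (6) implies $M\ge4L/g^2\ge16$. The smallest allowed $\varepsilon$ and $s$ therefore satisfy

$$\varepsilon+s\le\Big(1.1+\frac7{12}\Big)\sqrt{L/M}\le2\sqrt{L/M}\le g.$$

The complete version applies with $R\le\sigma_{\rm low}^{-1}\big(\sigma_{\rm up}\omega+2\sqrt{L/M}\big)$, which gives (7). □

**Remark 5.** The complete Theorem 4 of [AL] states its bounds on a particular event, numbered (29) there. With that theorem's hypotheses and its values of $\varepsilon$ and $s$, this event is contained in our $\mathcal E$, so our conclusions hold on it too. Indeed, in our normalization it consists of the inequalities

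$$\Big|\sum_iw(X_i)-M\Big|\le\sqrt{2ML}+\frac L3,\qquad\sup_t\Big|\sum_iw(X_i)\mathbb 1_{\{\widehat S_i\le t\}}-MG(t)\Big|\le8\sqrt M+\sqrt{2ML}+\frac{4L}3.$$

Since $M\ge64L$, they imply $|\Psi(t)-M(G(t)-\tau)|\le12\sqrt{ML}<M\varepsilon$ for all $t\in[-\infty,\infty]$. Then (9) gives $\Psi(t_-)<0$ and $\Psi(t_+)>Ms=4>\tau$.
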